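# Near-Optimal Hash Codes from a Similarity-Transfer Set of Nearly Minimum Size

Claude

*Autonomous unpublished manuscript*

Similarity transfer trains hash codes by comparing each image only with a small random set of anchor images. It has not been known whether these comparisons suffice to find codes that are nearly optimal for the full query–database objective. We prove that they do. For every loss with values in [0,1] and every class of $c$-bit encoders, $O(c\,\varepsilon^{-2}\log(2c/\varepsilon))$ random rows and columns of an arbitrary similarity matrix suffice to select a member of the class whose expected loss is within $\varepsilon$ of the optimum. The loss is averaged over a known product distribution on the given queries and database. The bound depends neither on the number of images nor on the size of the encoders. It is optimal in the worst case up to the logarithm, even against methods that choose the same number of entries adaptively. The theorem also covers losses on $k$-tuples and thresholded real embeddings, and it improves when the optimum is known to be small. The main tool is a multiscale information inequality. The general selection rule comes from minimax duality and is not computationally efficient. For unconstrained codes and a fixed pairwise loss, we give an algorithm that is linear in the number of images when $c$ and $\varepsilon$ are fixed.

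CCS Concepts: • **Information systems** → **Image search**; • **Theory of computation** → **Sample complexity and generalization bounds**

Additional Key Words and Phrases: Asymmetric hashing, similarity transfer, anchors, posterior sampling

## 1 INTRODUCTION

Supervised hashing assigns short binary codes to queries and database images so that the codes reproduce a similarity matrix. In **Asymmetric Deep Supervised Hashing (ADSH)** [12], the objective contains a term for every query–database pair. Wu, Dai, Li, and Wang [22] proposed **Deep Uncoupled Discrete Hashing (DUDH)** to avoid this coupling. DUDH samples a small *similarity-transfer set*, whose members we call *anchors*, and keeps only the similarities that involve an anchor. One large matrix is thereby replaced by two small ones.

The premise is that the two small matrices carry enough information to train for the large one. The evidence in [22] is experimental, supported by a transitivity argument: two images similar to the same anchor should be similar to each other. Transitivity already fails for multi-label images. The theorem in [22] concerns one step in the optimization of the transfer loss, and does not bound the query–database loss. This leaves a basic question:

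*How many anchors are needed to find codes that are almost as good as the best codes for the entire similarity matrix?*

Two requirements make the question difficult. First, real similarities are not exactly representable by short codes, so the matrix must be arbitrary. Second, retrieval needs actual codes from the chosen model class. A predictor of the missing entries is not enough: rounding it to the nearest model gives, by the triangle inequality, only three times the optimal error. Minimizing the loss on the observed entries can fail completely (Section 4.2).

We determine the answer up to a logarithmic factor. Throughout, losses lie in [0,1], they are averaged over a known product distribution, and guarantees are in expectation. Our contributions are as follows:

- **A transfer theorem.** For every class of $c$-bit encoders and every pairwise loss, some rule using $\widetilde O(c/\varepsilon^2)$ anchors returns a member of the class with loss at most $\mathrm{OPT}+\varepsilon$. If $\mathrm{OPT}\le p$ is known, $\widetilde O(c(p+\varepsilon)/\varepsilon^2)$ anchors suffice. The class may impose a network architecture, bit balance, symmetry, or any other constraint.
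- **An uncoupling inequality.** Under any joint distribution of a similarity matrix and $c$-bit codes, conditioning on a suitable number $s<t$ of random rows and columns leaves only $O(c\log(2t)/t)$ mutual information between a typical entry and its two codes.
- **Lower bounds.** Already for Hamming-threshold retrieval, $\Omega(c(p+\varepsilon)/\varepsilon^2)$ anchors are necessary. With no promise on OPT, adaptive selection of entries saves at most a logarithmic factor in the worst case.
- **A linear-time algorithm.** For unconstrained codes, uniform weights, and a position-independent pairwise loss, the $\widetilde O(c/\varepsilon^2)$ bound is attained in time linear in the number of images. The dependence on $c$ and $1/\varepsilon$ is exponential in a polynomial.

Section 2 reviews earlier work. Section 3 states the upper bounds, Section 4 gives lower bounds and comparisons, and Section 5 concludes. The proofs are in the appendix.

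## 2 RELATED WORKS

**Sampling rows and columns.** Column sampling is used in supervised hashing by COSDISH [13] and DUDH [22]. The Nyström method [21] and CUR decompositions [9] approximate a matrix linearly from some of its rows and columns. They suit losses whose dependence on the data is bilinear in the codes, but do not directly handle Hamming thresholds or ranking losses. When entries are sampled *independently*, counting code matrices gives generalization bounds [20]. That argument is unavailable here because all images share the same anchors.

**Dense constraint satisfaction.** Goldreich, Goldwasser, and Ron [11] enumerate labels on a small sample, extend them greedily, and compare the resulting candidates on further sampled pairs. We use their extension step in Section 3.5. Their comparison step reads pairs that involve no anchor, and a greedy extension need not belong to a constrained model class. Subsampling theorems [2, 3], including the recent optimal bounds for fixed alphabets [4, 5], estimate the optimal *value* of such problems.

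**Higher-arity learning.** For pairs, our observation pattern is that of the PAC$_2$ model of Kobayashi [14] and Kuriyama and Takeuchi [15]. Chernikov and Towsner [7] study it qualitatively, for targets that belong to the class. Malliaris [16] points out that their learner depends on the underlying measure. Ours does too, which is natural when the database is given. Coregliano and Malliaris [8] treat arbitrary targets when only anchor–anchor entries are observed. This requires bounded slicewise VC dimension, which free database codes do not have. To our knowledge, no earlier result gives nearly optimal anchor counts for selecting a nearly optimal member of a general class on an arbitrary matrix.

**Proof techniques.** Telescoping conditional entropies is the idea behind the pinning and correlation-rounding lemmas [17, 18]. Bounding the loss of posterior sampling by mutual information follows Russo and Van Roy [19]. Passing from such a Bayesian bound to a worst-case bound by duality follows Bubeck et al. [6]. The new ingredient is the recursion over scales in Lemma 3.2.

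## 3 NEAR-OPTIMAL SIMILARITY TRANSFER

### 3.1 Problem Definition

Let $k\ge2$, and let $X_1,\dots,X_k$ be finite sets with known probability distributions $\mu_1,\dots,\mu_k$. Put $X=\prod_r X_r$ and $\mu=\prod_r\mu_r$. The main case is $k=2$, with uniform distributions on the queries $X_1$ and the database $X_2$.

The unknown *similarity array* is $S\in\Sigma^X$, where $\Sigma$ is any finite alphabet. A *model class* is a nonempty set $\mathcal H\subseteq Y^X$, with $Y$ finite. For a loss $\ell:X\times\Sigma\times Y\to[0,1]$, define

$$
L_S(h)=\mathbb E_{x\sim\mu}\,\ell(x,S(x),h(x)),\qquad \mathrm{OPT}(S)=\min_{h\in\mathcal H}L_S(h).
$$

We call $L_S(h)-\mathrm{OPT}(S)$ the *excess loss* of $h$.

In a *$c$-bit class*, every model has the form $h(x)=(u_1(x_1),\dots,u_k(x_k))$ with $u_r:X_r\to\{\pm1\}^c$. Any set of such models is allowed. For example, $u_1$ may range over the outputs of a network while $u_2$ is free. The loss $(u\cdot v-cS)^2/(4c^2)$ then gives the similarity term of ADSH.

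A *$g$-box* is a tuple $G=(G_1,\dots,G_k)$, where $G_r$ is a sequence of $g$ elements of $X_r$. Repetitions are allowed. We write $S[G]$ and $h[G]$ for the induced arrays indexed by $[g]^k$. In a *random* $g$-box, all elements are drawn independently from their respective distributions $\mu_r$.

A *similarity-transfer set of size $t$* is a random $t$-box $Z$. It reveals $S$ on the *cross*

$$
C(Z)=\{x\in X:\ x_r\in Z_r\text{ for all but at most one }r\}.
$$

Thus two non-anchor images are never compared. For $k=2$, the cross consists of $t$ rows and $t$ columns. If $X_1=X_2$ and $S$ is symmetric, these entries are exactly the database-transfer matrix of [22] for the anchors $Z_1\cup Z_2$.

Write $D_Z=S|_{C(Z)}$. A *transfer rule* is a randomized map from $(Z,D_Z)$ to $\mathcal H$. It may depend on $\mu$, $\mathcal H$, and $\ell$.

### 3.2 The Transfer Theorem

We measure the model class by its growth on boxes:

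$$
\Gamma(g)=\ln\max_{G\text{ a }g\text{-box}}\big|\{h[G]:h\in\mathcal H\}\big|.
$$

Let $K$ be the least power of two with $K\ge\max\{2,k-1\}$. In particular, $K=2$ for pairs and triplets. Define

$$
\kappa(t)=\inf_{J\in\mathbb Z_{\ge0}}\left\{\frac{\Gamma(K^J)}{K^{2J}}+\frac{K-1}{t}\sum_{j=0}^{J-1}\frac{\Gamma(K^j)}{K^j}\right\}.\tag{1}
$$

**Theorem 3.1.** *In the setting of Section 3.1, for every $t\ge1$ and $\lambda>0$ there is a transfer rule of size $t$ whose output $\hat h\in\mathcal H$ satisfies, for every $S\in\Sigma^X$,*

$$
\mathbb E\,L_S(\hat h)\le(1+\lambda)\,\mathrm{OPT}(S)+(1+1/\lambda)\,\kappa(t).\tag{2}
$$

The proof is in Appendix B. The quantity $\kappa(t)$ does not depend on $S$, $\Sigma$, $\mu$, or $\ell$. In particular, each entry of $S$ may specify its own table of losses.

### 3.3 The Uncoupling Inequality

Suppose for the moment that $S$ has a known prior and that $h$ is an optimal model for $S$. A natural rule samples a model from the posterior of $h$ given the cross. This sample is conditionally independent of the unobserved entries, whereas $h$ itself is fitted to them. The following lemma shows that the difference is small at a typical entry. Entropy and mutual information use natural logarithms.

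**Lemma 3.2.** *Let $(S,h)$ have any joint distribution on $\Sigma^X\times\mathcal H$. Let $Z^{(s)}$ be a random $s$-box and let $x\sim\mu$, independently of each other and of $(S,h)$. Then, for every $t\ge1$,*

$$
\frac1t\sum_{s=0}^{t-1}I\big(h(x);S(x)\ \big|\ x,\,Z^{(s)},\,D_{Z^{(s)}}\big)\le\kappa(t).\tag{3}
$$

The proof is in Appendix A. To see the idea, take $k=2$. The codes on a $g\times g$ block have only $2cg$ bits, so a large block carries little information about them *per entry*. This does not bound the information in a single entry, because many entries may repeat the same information.

To control the repetition, split a block into four quadrants. Any three quadrants lie in the cross of the rows and columns that avoid the fourth. Whatever they reveal about the codes of the fourth would therefore also be revealed by adding anchors. Those codes have bounded entropy, so this cannot happen often as the number of anchors grows. Applying the argument at every scale gives the sum in (1).

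### 3.4 Size of the Similarity-Transfer Set

In a *threshold class*, $k=2$ and $h(i,j)\in\{\pm1\}$ records whether $u(i)\cdot v(j)$ exceeds a fixed threshold. The vectors are either $c$-bit codes or points of $\mathbb R^d$. No margin is assumed.

**Corollary 3.3.** *Let $0<\varepsilon\le1$, $0\le p\le1$, and $\Lambda=(p+\varepsilon)/\varepsilon^2$. If $\kappa(t)\le1/(6\Lambda)$, some transfer rule of size $t$ has expected excess loss at most $\varepsilon$ on every $S$ with $\mathrm{OPT}(S)\le p$. In particular, the sizes in Table 1 suffice.*

Table 1. Sufficient Sizes of the Similarity-Transfer Set

| Model class | Upper bound on $\kappa(t)$ | Sufficient $t$ |
|---|---|---|
| $c$-bit class, pairs | $\frac{2c}{t}\ln(4t)$ | $O(c\Lambda\log\frac{2c}{\varepsilon})$ |
| $c$-bit threshold class | $\frac{2c}{t}\ln\frac{8t}{c}$, for $t\ge2c$ | $O(c\Lambda\log\frac2\varepsilon)$ |
| $c$-bit class, $k$-tuples | $O(\frac{k^2c}{t}\ln(2t))$ | $O(k^2c\Lambda\log\frac{2kc}{\varepsilon})$ |
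| Threshold class in $\mathbb R^d$ | $O(\frac dt\ln^2\frac td)$, for $t\ge2d$ | $O(d\Lambda\log^2\frac2\varepsilon)$ |

The proof is in Appendix B. Taking $p=1$ places no restriction on $S$.

Confidence can be amplified in the usual way. Each run has excess loss at most $2\varepsilon$ with probability at least $1/2$. Make $O(\log(2/\delta))$ independent runs. Compare their outputs on the diagonal tuples of a fresh transfer set of size $O(\varepsilon^{-2}\log(2/\delta))$, since these tuples are independent samples from $\mu$. By Hoeffding's inequality, the selected output has excess loss at most $3\varepsilon$ with probability at least $1-\delta$.

### 3.5 Optimization

The rule in Theorem 3.1 solves a linear program. Its variables are the probabilities of returning each model after each possible observation. It has one loss constraint for each array $S$. This program is very large in general, but for unconstrained codes its size can be made independent of the number of images.

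Suppose that there are $m$ queries and $n$ database images with uniform weights, and that the loss has the form $\ell(S(i,j),u,v)$. Draw database anchors $a_1,\dots,a_{t_0}$ and query anchors $b_1,\dots,b_{t_0}$ independently and uniformly. As in [11], each choice of transfer codes $W=(w_1,\dots,w_{t_0})\in(\{\pm1\}^c)^{t_0}$ determines a model $h_W$:

$$
\begin{aligned}
u_W(i)&=\arg\min_u\sum_{z=1}^{t_0}\ell\big(S(i,a_z),u,w_z\big),\\
v_W(j)&=\arg\min_v\sum_{z=1}^{t_0}\ell\big(S(b_z,j),u_W(b_z),v\big).
\end{aligned}\tag{4}
$$

Ties are broken in a fixed order. Theorem 3.1 lets us select $W$ without comparing two non-anchor images.

---
**ALGORITHM 1:** Learning unconstrained codes by similarity transfer

**Input:** access to $S$; code length $c$; accuracy $\varepsilon$.
**Output:** query codes and database codes.

1. Set $\delta=1/\lceil6/\varepsilon\rceil$, $t_0=c/\delta^2$, and $N=ct_0/\delta^2$. Round all losses down to multiples of $\delta$.
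2. Draw the anchors in (4), and read their columns and rows.
3. Draw a random $N$-box $G$. Compute $\mathcal H_G=\{h_W[G]\}_W$ from the entries already read.
4. Solve the linear program for a transfer rule on $[N]\times[N]$, with class $\mathcal H_G$ and worst-case expected excess loss at most $\delta$. Use the size given by Corollary 3.3 with $p=1$.
5. Run this rule on $S[G]$ with fresh anchors, obtaining $h_{\hat W}[G]$.
6. Return $u_{\hat W}$ and $v_{\hat W}$, computed by (4).

---

**Theorem 3.4.** *In the setting of this subsection, for $0<\varepsilon\le1$, Algorithm 1 reads $t=O(c\,\varepsilon^{-2}\log(2c/\varepsilon))$ rows and columns of $S$. Its expected loss is within $\varepsilon$ of the optimum over all $c$-bit codes. With unit-cost arithmetic and loss evaluations, its running time is*

$$
O\big((m+n)\,t\,2^c\big)+2^{\mathrm{poly}(c,\,1/\varepsilon,\,\log|\Sigma|)}.
$$

The proof is in Appendix C.

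## 4 LOWER BOUNDS AND COMPARISONS

### 4.1 Comparison with Arbitrary Methods

Let $X_1=X_2=[n]$ have uniform weights, and let $\Sigma=\{\pm1\}$. Use the 0–1 loss and the class of all $c$-bit predictors that output $+1$ exactly when $u(i)\cdot v(j)>0$.

**Theorem 4.1.** *Let $c\ge2$, $t\ge1$, $0\le p\le1$, and $\tau=\min\{1,\lfloor c/2\rfloor/(4t)\}$. There are arbitrarily large $n$ for which the following statements hold, even if the output may be any sign matrix.*

*(a) Every transfer rule of size $t$ has expected excess loss at least $(\tau+\sqrt{p\tau})/16$ on some $S$ with $\mathrm{OPT}(S)\le p$.*

*(b) Every randomized algorithm that adaptively reads at most $2nt$ entries has expected excess loss at least $\sqrt\tau/10$ on some $S$.*

The proof is in Appendix D. For $\varepsilon<1/16$, part (a) gives $t=\Omega(c\Lambda)$. This matches the second row of Table 1 up to a factor $O(\log(1/\varepsilon))$. A cross contains at most $2nt$ entries, so part (b) shows that random anchors are a nearly optimal way of collecting supervision in the worst case.

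### 4.2 Comparison with Fitting the Observed Entries

Theorem 3.1 does not say that a model fitting the cross is good. Let $S\equiv+1$ and $c=3$. Give the anchors the code $(1,1,1)$, the other queries $(1,1,-1)$, and the other database images $(1,-1,1)$. The inner product is positive on the entire cross and negative everywhere else.

This need not be a matter of breaking ties. Let the class consist of these models, one for each $Z$, and one more model with a single error in each row. Every minimizer on the cross is then wrong on almost all pairs when $n\gg t$, although the optimum is close to zero.

One may instead train the query codes on the sampled columns and fit the database codes afterward. For general losses, this requires quadratically many anchors.

**Proposition 4.2.** *For every $c\ge2$, there is a pairwise problem with unconstrained $c$-bit codes and a position-dependent loss that has the following property. Suppose a method computes its query codes from $t\le c^2/2$ random columns alone. Then it has expected loss at least $1/8$ on some $S$ with $\mathrm{OPT}(S)=0$, even if it chooses the database codes with full knowledge of $S$.*

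The proof is in Appendix E. The nearly linear dependence on $c$ in Table 1 therefore requires the two small matrices to be used together.

## 5 CONCLUSIONS

The two small matrices used in similarity transfer contain enough information to optimize the full objective to a prescribed additive error. This holds for every bounded loss and every class of $c$-bit encoders, with a number of anchors that is optimal up to a logarithm. Two questions remain open. We do not know whether the logarithm is necessary. We also have no efficient rule for general model classes, and our guarantee does not apply to the alternating algorithm of DUDH.

## APPENDIX

## A PROOF OF LEMMA 3.2

Let $Z$ be a random $s$-box and $G$ an independent random $g$-box. Define

$$
\psi_g(s)=\mathbb E_{Z,G}\,H(h[G]\mid D_Z),\qquad
a_g(s)=\mathbb E_{Z,G}\,I(h[G];S[G]\mid D_Z).
$$

Inside each expectation, the boxes are fixed and only $(S,h)$ is random. The summand in (3) is $a_1(s)$. Adding anchors enlarges the cross, so

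$$
0\le\psi_g(s+1)\le\psi_g(s)\le\Gamma(g),\qquad a_g(s)\le\Gamma(g).\tag{5}
$$

First, we prove the recursion

$$
a_g(s)\le\frac{a_{Kg}(s)}{K^2}+\psi_g(s)-\psi_g\big(s+(K-1)g\big).\tag{6}
$$

Fix an $s$-box $Z$ and a $Kg$-box $G$. Split the positions of each sequence $G_r$ into $K$ groups of length $g$. Index the resulting subsequences $G_{r,\alpha}$ by the elements $\alpha$ of the field $\mathbb F_K$.

Since $k\le K+1$, there are pairwise linearly independent linear forms $\phi_1,\dots,\phi_k$ on $\mathbb F_K^2$. For $\omega\in\mathbb F_K^2$, define the $g$-box

$$
B_\omega=(G_{1,\phi_1(\omega)},\dots,G_{k,\phi_k(\omega)}).
$$

For $k=2$, these are the four quadrants of $G$.

Let $Z^\omega$ be obtained by appending to each $Z_r$ all groups $G_{r,\alpha}$ with $\alpha\ne\phi_r(\omega)$. Its size is $s+(K-1)g$. If $\omega'\ne\omega$, then $\phi_r(\omega')=\phi_r(\omega)$ for at most one $r$. Hence every tuple of $B_{\omega'}$ lies in $C(Z^\omega)$.

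Order $\mathbb F_K^2$ arbitrarily and put $E_\omega=(S[B_{\omega'}])_{\omega'<\omega}$. We have just shown that $(D_Z,E_\omega)$ is a function of $D_{Z^\omega}$. Also, $h[B_\omega]$ is a function of $h[G]$. Therefore

$$
\begin{aligned}
I(h[B_\omega];S[B_\omega]\mid D_Z)
&\le I(h[B_\omega];E_\omega\mid D_Z)+I(h[B_\omega];S[B_\omega]\mid D_Z,E_\omega)\\
&\le H(h[B_\omega]\mid D_Z)-H(h[B_\omega]\mid D_{Z^\omega})\\
&\qquad+I(h[G];S[B_\omega]\mid D_Z,E_\omega).
\end{aligned}\tag{7}
$$

By the chain rule, the last terms sum over $\omega$ to at most $I(h[G];S[G]\mid D_Z)$. These inequalities hold whether or not the boxes contain repeated elements.

Now let $Z$ and $G$ be random. For each $\omega$, the boxes $B_\omega$ and $Z^\omega$ use disjoint sets of independent draws, so they are independent random boxes. Summing (7) over the $K^2$ values of $\omega$ and taking expectations proves (6).

Next, we average over $s$. With $w=(K-1)g$, equation (5) gives

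$$
\sum_{s=0}^{t-1}\big[\psi_g(s)-\psi_g(s+w)\big]
=\sum_{s=0}^{w-1}\big[\psi_g(s)-\psi_g(s+t)\big]\le w\,\Gamma(g).
$$

Write $\bar a_g=t^{-1}\sum_{s<t}a_g(s)$. Dividing the averaged form of (6) by $g^2$, we obtain

$$
\frac{\bar a_g}{g^2}\le\frac{\bar a_{Kg}}{(Kg)^2}+\frac{K-1}{t}\cdot\frac{\Gamma(g)}{g}.
$$

Finally, apply this at $g=1,K,\dots,K^{J-1}$, and use $\bar a_{K^J}\le\Gamma(K^J)$. Taking the infimum over $J$ gives $\bar a_1\le\kappa(t)$. ∎

## B PROOFS OF THEOREM 3.1 AND COROLLARY 3.3

*Proof of Theorem 3.1.* First, fix a prior $\pi$ on $\Sigma^X$. Let $S\sim\pi$, and let $h$ minimize $L_S$, with fixed tie-breaking. Lemma 3.2 gives an $s<t$ with $a_1(s)\le\kappa(t)$.

Consider the rule that keeps the first $s$ anchors in each coordinate, forming a box $Z$, and samples $\hat h$ from the conditional law of $h$ given $(Z,D_Z)$. Its output belongs to $\mathcal H$.

Let $x\sim\mu$ be independent of everything else. Let $P$ and $Q$ be the respective laws of

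$$
(Z,x,D_Z,S(x),h(x))\qquad\text{and}\qquad(Z,x,D_Z,S(x),\hat h(x)).
$$

The first three coordinates have the same law under $P$ and $Q$. Given those coordinates, the last two have the same marginals, and they are independent under $Q$. Hence $\mathrm{KL}(P\|Q)=a_1(s)$. Since $-\ln y\ge1-y$,

$$
\sum(\sqrt P-\sqrt Q)^2=2-2\sum\sqrt{PQ}\le\mathrm{KL}(P\|Q)\le\kappa(t).
$$

At every outcome,

$$
Q\le(1+\lambda)P+(1+1/\lambda)(\sqrt Q-\sqrt P)^2.
$$

Multiply by $\ell\in[0,1]$ and sum. Since $\mathbb E_P\ell=\mathbb E\,\mathrm{OPT}(S)$ and $\mathbb E_Q\ell=\mathbb E\,L_S(\hat h)$, we get

$$
\mathbb E\big[L_S(\hat h)-(1+\lambda)\mathrm{OPT}(S)\big]\le(1+1/\lambda)\kappa(t).\tag{8}
$$

Next, consider a finite zero-sum game. One player chooses a deterministic transfer rule $A$ of size $t$. The other chooses $S\in\Sigma^X$ and receives

$$
\mathbb E_Z\,L_S(A(Z,D_Z))-(1+\lambda)\mathrm{OPT}(S).
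$$

By (8), every mixed strategy $\pi$ of the second player admits a response with payoff at most $(1+1/\lambda)\kappa(t)$. By von Neumann's minimax theorem, one mixture of deterministic rules achieves this bound against every $S$. This is (2). ∎

*Proof of Corollary 3.3.* Take $\lambda=\varepsilon/(2(p+\varepsilon))$. By (2), the expected excess loss is at most

$$
\frac\varepsilon2+\frac{3(p+\varepsilon)}{\varepsilon}\,\kappa(t)\le\varepsilon.
$$

For Table 1, take $J=\lceil\log_Kt\rceil$ in (1). A $c$-bit class has $\Gamma(g)\le kcg\ln2$, so

$$
\kappa(t)\le\frac{kc\ln2}{t}\big(1+(K-1)J\big).
$$

Since $K\le2k$, this gives the first and third rows.

A $c$-bit threshold class has $\Gamma(g)/g\le\min\{g,2c\}\ln2$. The powers of two up to $2c$ sum to less than $4c$. At most $1+\log_2(t/(2c))$ powers of two lie strictly between $2c$ and $t$. Thus

$$
\kappa(t)\le\frac{2c\ln2}{t}\left(4+\log_2\frac{t}{2c}\right)=\frac{2c}{t}\ln\frac{8t}{c}.
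$$

For real embeddings, we use Warren's bound in the form given in [10]: if $M\ge N$, then $M$ real polynomials of degree at most $\Delta$ in $N$ variables have at most $(8e\Delta M/N)^N$ sign patterns in $\{-,0,+\}^M$. With $M=g^2$, $N=2gd$, and $\Delta=2$, this gives $\Gamma(g)\le2gd\ln(8eg/d)$ for $g\ge2d$. For smaller $g$, use $\Gamma(g)\le g^2\ln2$. Summing over powers of two gives the fourth row.

Solving $\kappa(t)\le1/(6\Lambda)$, with $\Lambda\le2/\varepsilon^2$, gives the last column. ∎

## C PROOF OF THEOREM 3.4

Rounding changes any excess loss by at most $\delta$, so we work with the rounded loss. We use two standard facts.

- By Hoeffding's lemma, a centered average of $N$ independent $[0,1]$ variables is subgaussian with variance proxy $1/(4N)$.
- The maximum of $M$ variables with this property has expectation at most $\sqrt{\ln M/(2N)}$.

First, we show that a good candidate exists. Let $(u^*,v^*)$ be optimal, and put $W^*=(v^*(a_z))_z$. For each $i$, the code $u_{W^*}(i)$ minimizes an empirical loss against $v^*$, over $2^c$ choices and $t_0$ independent samples. Replacing $u^*$ by $u_{W^*}$ thus increases the expected loss by at most $\sqrt{c\ln2/(2t_0)}\le\delta$.

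The anchors $b_z$ are independent of $u_{W^*}$. The same argument therefore applies to replacing $v^*$ by $v_{W^*}$, and

$$
\mathbb E\min_WL_S(h_W)\le\mathrm{OPT}(S)+2\delta.\tag{9}
$$

Next, let $L_G$ denote the average loss on the $N^2$ positions of $G$. These positions split into $N$ cyclic diagonals, each consisting of $N$ independent pairs. By Jensen's inequality for the moment generating function, $L_G(h)-L_S(h)$ is subgaussian with variance proxy $1/(4N)$ for every fixed $h$. The $2^{ct_0}$ candidates are independent of $G$, so

$$
\mathbb E\max_W|L_G(h_W)-L_S(h_W)|\le\sqrt{\frac{(ct_0+1)\ln2}{2N}}\le\delta.\tag{10}
$$

Now condition on the anchors in (4) and on $G$. Then $\mathcal H_G$ is a known $c$-bit class, and $S[G]$ is a fixed array. Corollary 3.3 shows that the program in step 4 is feasible with $t_1=O(c\,\delta^{-2}\log(2c/\delta))$ anchors. Its guarantee holds for every array, so

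$$
\mathbb E\,L_G(h_{\hat W})\le\mathbb E\min_WL_G(h_W)+\delta.\tag{11}
$$

Combining (9)–(11) gives expected excess loss at most $5\delta$ for the rounded loss, and at most $6\delta\le\varepsilon$ for the original loss.

Finally, the algorithm reads at most $t_0+t_1$ rows and as many columns. The linear program has at most $N^{2t_1}|\Sigma|^{2Nt_1}2^{ct_0}$ variables and $|\Sigma|^{N^2}$ loss constraints. Its coefficients are rationals of polynomial bit length. It can therefore be built and solved in time $2^{\mathrm{poly}(c,1/\varepsilon,\log|\Sigma|)}$. Step 6 uses $O((m+n)t_02^c)$ loss evaluations. ∎

## D PROOF OF THEOREM 4.1

We use Assouad's method. Put $d=\lfloor c/2\rfloor$. Fix $\beta\in(0,1]$ and a rational $\rho\in(0,1]$, and take $n$ large with $\rho n/d$ an integer. Declare $\rho n$ columns *active*, and divide them equally into $d$ types.

Draw $\sigma\in\{\pm1\}^{n\times d}$ uniformly. Given $\sigma$, generate the entries independently. In an active column of type $a$, the entry $S(i,j)\in\{\pm1\}$ has mean $\beta\sigma_{ia}$. All other entries are $-1$.

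Let $h_\sigma(i,j)$ equal $\sigma_{ia}$ on active columns of type $a$, and $-1$ elsewhere. This predictor belongs to the class. To see this, take $u(i)=(\sigma_i,\sigma_i)$. Take $v(j)=(\mathbf1,2e_a-\mathbf1)$ for type $a$, and $v(j)=(\mathbf1,-\mathbf1)$ for inactive columns. The inner products are $2\sigma_{ia}$ and $0$, respectively. If $c$ is odd, append $+1$ to $u(i)$ and $-1$ to $v(j)$.

Consequently, $\mathrm{OPT}(S)\le\rho$ always, and $\mathrm{OPT}(S)=0$ if $\beta=1$.

We compare the output $\hat h$ with $h_\sigma$ entry by entry. On inactive entries, the difference in loss is nonnegative. On an entry that was read, it is at least $-1$. On an unread active entry, its conditional expectation given $\sigma$ and the algorithm's view is

$$
\beta\cdot\mathbf1[\hat h(i,j)\ne\sigma_{ia}].\tag{12}
$$

*Part (a).* Assume that $\beta^2\rho=\tau$. Let $N_a$ count the column anchors of type $a$, so that $\mathbb EN_a=t\rho/d$. If row $i$ is not an anchor, the observations depend on $\sigma_{ia}$ only through at most $N_a$ independent signs of mean $\beta\sigma_{ia}$.

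The two possible laws of these signs have Hellinger affinity at least $(1-\beta^2)^{N_a/2}$. Their total variation distance is thus at most

$$
\sqrt{1-(1-\beta^2)^{N_a}}\le\beta\sqrt{N_a}.
$$

Given $Z$, any guess of $\sigma_{ia}$ therefore errs with probability at least $(1-\beta\sqrt{N_a})/2$. This quantity is at most $1/2$, and its expectation is at least $1/4$.

A fixed entry lies in the cross with probability at most $2t/n$. By (12), for large $n$,

$$
\mathbb E\big[L_S(\hat h)-\mathrm{OPT}(S)\big]\ge\rho\left(\frac\beta4-\frac{3t}n\right)\ge\frac{\rho\beta}5.
$$

If $p\le\tau$, choose $\rho=\tau$ and $\beta=1$. Otherwise, choose a rational $\rho\in[\max\{\tau,p/2\},p]$ and $\beta=\sqrt{\tau/\rho}$. In both cases, $\mathrm{OPT}(S)\le p$ always, and

$$
\frac{\rho\beta}{5}\ge\frac{\max\{\tau,\sqrt{p\tau}\}}8\ge\frac{\tau+\sqrt{p\tau}}{16}.
$$

Some $S$ attains at least this average.

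*Part (b).* Choose $\rho=1$ and $\beta=\sqrt\tau/2\le1/2$. Let $N_{ia}$ count the distinct entries read in row $i$ and type $a$. The relative entropy between signs of means $\beta$ and $-\beta$ is

$$
\beta\ln\frac{1+\beta}{1-\beta}\le3\beta^2.
$$

Fix all bits of $\sigma$ except $\sigma_{ia}$. Apply the chain rule and Pinsker's inequality in both directions to the two laws of the algorithm's view. Their squared total variation distance is at most $\frac32\beta^2$ times the conditional expectation of $N_{ia}$.

Since $\sum_{i,a}N_{ia}\le2nt$, the distance averaged over $(i,a)$ and the fixed bits is at most $\beta\sqrt{3t/d}<1/2$. The average probability that $\hat h(i,j)\ne h_\sigma(i,j)$ is hence at least $1/4$. At most a fraction $2t/n$ of the entries are read. By (12), the expected excess loss is at least $\beta/4-4t/n$, which is at least $\sqrt\tau/10$ for large $n$. ∎

## E PROOF OF PROPOSITION 4.2

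The construction checks $c^2$ hidden bits with two $c$-bit messages, in the manner of the protocol of Aaronson and Wigderson [1].

Identify codes with vectors in $\mathbb F_2^c$. Let $X_1=\mathbb F_2^c$ and $X_2=[c]^2$, with uniform weights. For a uniformly random $A\in\mathbb F_2^{c\times c}$, set $S(r,(a,b))=A_{ab}$. At position $(r,(a,b))$, the loss of the codes $(u,v)$ is

$$
\begin{cases}
1/2,&v_b\ne S(r,(a,b)),\\
\mathbf1[\langle v,r\rangle\ne u_a],&\text{otherwise}.
\end{cases}
$$

Taking $u(r)=Ar$, and taking $v(a,b)$ to be row $a$ of $A$, gives loss zero.

Now condition on the sampled columns, their entries, and the query codes computed from them. For an unsampled column $(a,b)$, the bit $A_{ab}$ is still uniform. Define

$$
F(v)=\mathbb E_r(-1)^{u(r)_a+\langle v,r\rangle}.
$$

The average loss of a code $v$ on this column is $\frac12-\frac12\mathbf1[v_b=A_{ab}]F(v)$. For $v\ne v'$,

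$$
F(v)+F(v')\le\mathbb E_r\big|(-1)^{\langle v,r\rangle}+(-1)^{\langle v',r\rangle}\big|=1.
$$

Also, $F\le1$. Thus the quantities $M_z=\max\{0,\max_{v:v_b=z}F(v)\}$, for $z\in\{0,1\}$, satisfy $M_0+M_1\le1$.

Even when $v$ is chosen after seeing $A$, the expected loss on this column is at least $\frac12-\frac14(M_0+M_1)\ge\frac14$. At least half of the columns are unsampled. The expected loss is therefore at least $1/8$ on average over $A$, and hence for some $A$. ∎
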